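# When Does Linear Stability Determine the Target? A Counting Criterion for Generic Deep Tanh Networks on Non-Generic Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** The linear stability theory of Zhang et al. predicts that a target function can be recovered once the sample size reaches its model rank. That theory is local, and its threshold is proved for generic inputs. We find how far it extends in both respects for fully-connected scalar-output tanh networks with biases. We assume at least two hidden layers, all of width at least 4, and $(m_1-3)(m_2-3)\ge d+4$, where $m_1,m_2$ are the first two widths and $d$ is the input dimension. To every finite set of inputs we attach an integer, its *surplus*, by counting points outside affine subspaces. Almost every target is linearly stable if and only if the surplus is nonnegative. Almost every target is the only interpolant in its own architecture if and only if the surplus is positive. In particular, when the network has $M$ parameters, no set of $M$ inputs determines almost every target, while every set of $M+1$ inputs in general position does. The criterion also covers Boolean, quantized and one-hot inputs.

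## 1 Introduction

Which sets of inputs determine a function from its values? For univariate polynomials with $M$ coefficients, any $M$ distinct points do. For multivariate polynomials, the answer depends on the position of the points in a complicated way. A nonlinear model adds a second difficulty: data that single out the target among nearby functions may also be fitted by a distant one.

Zhang et al. [1] studied the local question. They proved that a target of an analytic model becomes *linearly stable*, for almost every choice of inputs, exactly when the sample size reaches its *model rank* (see also [2]). They hypothesized that training prefers linearly stable solutions, so that the model rank predicts the sample size for recovery. Two gaps remain. First, inputs with integer coordinates form a null set, and the matrix completion experiments in [1] show that special inputs can delay the transition. Second, linear stability does not exclude distant interpolants.

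Other work does not close these gaps. Fefferman [3] and Vlačić and Bölcskei [4] identified deep tanh networks from their values on the whole input space. Grohs and Trödler [5] proved that every irreducible tanh network with $M$ parameters has model rank $M$. They also showed, in the spirit of Sontag [6], that almost every set of $2M+1$ inputs determines all targets at once. The Jacobian rank bounds of [7, 8, 9] likewise assume generic or random inputs. With random inputs, one fresh sample almost surely eliminates any countable list of false candidates. That argument is unavailable when the inputs are prescribed.

In this work, the inputs are arbitrary and the target is generic. For tanh networks with at least two hidden layers that satisfy the width condition in Assumption 1, we show that one integer decides both the local and the global question. The data determine almost every target within its architecture exactly when linear stability survives the deletion of any one sample. For this notion of recovery, the model rank is therefore never enough, and the least possible sample size exceeds it by one.

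Section 2 defines the surplus. Section 3 treats linear stability, and Section 4 treats exact recovery. All proofs are in the appendices.

## 2 Surplus of the training data

Let $\sigma=\tanh$. A network with $H$ hidden layers of widths $m_1,\dots,m_H$ is given by

$$h^{[0]}=x\in\mathbb R^d,\qquad z^{[l]}=W^{[l]}h^{[l-1]}+b^{[l]},\qquad h^{[l]}=\sigma(z^{[l]}),\qquad f_\theta(x)=z^{[H+1]}\in\mathbb R .$$

The vector $\theta\in\mathbb R^M$ lists all weights and biases. We abbreviate $m=m_1$ and $q=m_2$. Permuting the neurons of a hidden layer, or changing their signs, preserves $f_\theta$. Parameters related by such operations are *equivalent*.

**Assumption 1.** $H\ge2$, all hidden widths are at least $4$, and $(m-3)(q-3)\ge d+4$.

For example, $m=q=32$ suffices for $28\times28$ images.

Let $X\subset\mathbb R^d$ consist of $n\ge1$ distinct points. The empirical model rank $\operatorname{rank}_X(\theta)$ is the rank of the Jacobian $J_X=(\partial_{\theta_i}f_\theta(x))_{x\in X,\,i\le M}$. The model rank at $\theta$ is the dimension of the span of the tangent functions $\partial_{\theta_i}f_\theta$ on $\mathbb R^d$. By [1, Lemma 1], a target is linearly stable on $X$ in a given model if and only if, at some parameter representing it, no nonzero function in this span vanishes on $X$.

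**Definition 1 (exact recovery).** $X$ *determines* $f_\theta$ if every $\tilde\theta\in\mathbb R^M$ with $f_{\tilde\theta}=f_\theta$ on $X$ satisfies $f_{\tilde\theta}=f_\theta$ on $\mathbb R^d$.

"Almost every target" means $f_\theta$ for $\theta$ outside a Lebesgue null set, which may depend on $X$.

There are two evident obstructions to linear stability. One is $n<M$. The other comes from an affine subspace $E$. Each first-layer neuron has $\operatorname{codim}E$ parameters that the samples in $E$ cannot see, so the samples outside $E$ must fix $m\operatorname{codim}E$ unknowns.

**Definition 2 (surplus).** With $E$ ranging over the nonempty proper affine subspaces of $\mathbb R^d$,

$$\Delta(X)=\min\Big\{\,n-M,\ \min_E\big(|X\setminus E|-m\operatorname{codim}E\big)\Big\}.$$

## 3 Linear stability theory for non-generic data

Our first result says that there is no further obstruction. Lattice structure, symmetry and nonlinear algebraic relations among the inputs matter only through $\Delta(X)$.

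**Theorem 1 (empirical model rank, see Appendix A.3 for proof).** *Under Assumption 1, for every $X$ and almost every $\theta$,*

$$\operatorname{rank}_X(\theta)=M+\min\{0,\Delta(X)\}.$$

Call $X$ *in general position* if no hyperplane contains more than $d$ of its points. Since $M-d>md$, such a set has $\Delta(X)=0$ when $n=M$, and $\Delta(X)\ge1$ when $n>M$. In particular, almost every $\theta$ has model rank $M$, in agreement with [5].

The next theorem transfers the criterion to overparameterized models. Its second part is a lower bound that no choice of analytic model can avoid.

**Theorem 2 (transition of linear stability, see Appendix A.3 for proof).** *Suppose the target architecture satisfies Assumption 1.*

*(i) If $\Delta(X)\ge0$, almost every target is linearly stable on $X$ in its own architecture and in every wider tanh network of the same depth.*

*(ii) If $\Delta(X)<0$, then in any fixed model that is analytic in finitely many real parameters, the targets that are linearly stable on $X$ form a null set.*

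By Edmonds' base packing theorem [10], $\Delta(X)\ge0$ holds exactly when $n\ge M$ and $X$ contains $m$ disjoint affine bases of $\mathbb R^d$.

## 4 From linear stability to exact recovery

### 4.1 One spare sample is necessary and sufficient

**Theorem 3 (transition of exact recovery, see Appendix B for proof).** *Under Assumption 1, the following are equivalent for every $X$.*

*(a) $X$ determines almost every target.*

*(b) $\Delta(X)\ge1$.*

*(c) For each $x\in X$, almost every target is linearly stable on $X\setminus\{x\}$.*

*When they hold, almost every $\theta$ is determined up to equivalence by the values of $f_\theta$ on $X$.*

The linearly stable regime of [1] thus splits in two, as shown in Table 1.

| Surplus | Linearly stable | Determined by the data |
|---|---|---|
| $\Delta<0$ | almost no target | almost no target |
| $\Delta=0$ | almost every target | fails on a set of positive measure |
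| $\Delta\ge1$ | almost every target | almost every target |

*Table 1: The three regimes under Assumption 1.*

**Corollary 1 (optimal sample size).** *Under Assumption 1, no set of at most $M$ inputs determines almost every target. Every set of $M+1$ inputs in general position does.*

Condition (c) is the analogue of Hendrickson's redundant rigidity [11]. For bar frameworks, that condition is necessary for generic global rigidity (complete graphs aside), but it is not sufficient.

The proofs use several known ideas. The activations above the first layer are algebraically independent across samples, which allows a generic-point argument of the kind used in matroid theory [12]. First-layer activations on integer data satisfy many algebraic relations. For that layer we combine a saturation limit with the stationarity argument of Ådlandsvik [13], as developed by Blomenhofer and Casarotti [14].

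For Theorem 3 we start, as Connelly does for frameworks [15], from the fact that two interpolants of generic data share a tangent space. Ax's method [16] then forces rational linear relations between their pre-activations, and these relations identify the last hidden layer. The lower bound comes from explicit constructions of a second interpolant.

### 4.2 Examples with discrete inputs

Both examples are under Assumption 1.

**Boolean inputs.** Suppose $2^{d-2}\ge M$, and let $X$ consist of $2^{d-1}+k$ vertices of $\{0,1\}^d$. A subspace of codimension $c$ contains at most $2^{d-c}$ vertices. Hence $\Delta(X)\ge k-m$, with equality when $X$ contains all vertices of a facet. In the worst sampling order, linear stability arrives at exactly $2^{d-1}+m$ samples, and exact recovery arrives one sample later.

**Matrix completion by a network.** Encode an entry of a $D\times D$ matrix by two one-hot vectors, and drop one coordinate from each, so that $d=2D-2$. The observed entries form a bipartite graph, and affine bases correspond to spanning trees. Almost every target is linearly stable exactly when this graph has at least $M$ edges and $m$ edge-disjoint spanning trees. Almost every target is determined exactly when both properties survive the deletion of any edge.

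## 5 Conclusions and discussion

For generic targets of tanh networks satisfying Assumption 1, we have answered three questions left by [1].

*(1) The inputs that delay linear stability:* those with too few points outside some affine subspace, and no others.

*(2) Whether another model can remove the delay:* no analytic model can.

*(3) The distance from linear stability to exact recovery within the target architecture:* one unit of surplus.

These results concern the information in exact labels. They do not show that gradient training finds the target, and they give no bound on sensitivity to noise. The proofs do not cover networks with one hidden layer, and we do not know how far the width condition can be relaxed.

## Appendix A. Details of linear stability theory

We prove Theorem 1 under the weaker hypothesis

$$H\ge2,\qquad (m-3)(q-1)\ge d+4. \tag{A.1}$$

This lets us apply it later to networks with one or two neurons deleted.

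### A.1 Theoretical preparation

"Generic" means outside a null set. The generic rank of an analytic matrix is its maximal rank, and equals its rank over the fraction field of the analytic functions. If an analytic family of vectors spans a space of dimension $N$, then $k$ generic members span a space of dimension $\min\{k,N\}$. A row of a matrix is *redundant* if it is a combination of the other rows. A *circuit* is a minimal dependent set of rows.

Functions on a finite set $B\subset\mathbb R^d$ are vectors in $\mathbb R^B$, with entrywise operations and coordinate vectors $e_x$. Let $\mathcal L\subset\mathbb R^B$ be the space of affine functions and $\rho(B)=\dim\mathcal L$, with $\rho(\emptyset)=0$. Let $Z(B)$ be the space of parameter variations that change only the first layer and leave $z^{[1]}$ unchanged on $B$. Then

$$Z(B)\subset\ker J_B,\qquad \dim Z(B)=m\,(d+1-\rho(B)). \tag{A.2}$$

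Let $\mathbb F_l$ be the field of functions of $\theta$ generated over $\mathbb R$ by all coordinates of $\theta$ and all activations of layers $1,\dots,l$ at the points of $X$.

**Lemma 1 (independence of activations).**

*(i) If $z\in\mathbb R^B$ has distinct entries and $b$ ranges over an open interval, each of the families $\sigma(z+b)$ and $\sigma'(z+b)$ spans $\mathbb R^B$.*

*(ii) The functions $h^{[l]}_k(x)$, for $2\le l\le H$, $k\le m_l$ and $x\in X$, are algebraically independent over $\mathbb F_1$.*

*Proof.* (i) The entries are meromorphic in $b$, with nonempty disjoint sets of poles. They are therefore linearly independent.

(ii) We show by induction that layer $l$ is algebraically independent over $\mathbb F_{l-1}$. By (i) or by the induction hypothesis, the functions $h^{[l-1]}_1(x)$, $x\in X$, are linearly independent. For generic parameters of the layers below $l$, their values are thus linearly independent over $\mathbb Q$. Fix such parameters.

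Distinct monomials in $t_{xk}=\exp(2z^{[l]}_k(x))$ are then exponentials of distinct linear forms in the remaining parameters, as the coefficients of $W^{[l]}_{k1}$ show. Such exponentials are linearly independent over the polynomials. After clearing denominators, all coefficients of a polynomial relation among the $t_{xk}$ over $\mathbb F_{l-1}$ must therefore vanish generically, and hence identically. Finally, $h^{[l]}_k(x)=(t_{xk}-1)/(t_{xk}+1)$. ∎

Consider a parameter variation $\xi=(\dot W^{[l]},\dot b^{[l]})_l$, together with real constants $\gamma^{[l]}(x)$ added to the hidden pre-activations of each sample. Set $\gamma^{[H+1]}=0$. The first-order changes satisfy

$$\dot z^{[l+1]}=\gamma^{[l+1]}+\dot b^{[l+1]}+\dot W^{[l+1]}h^{[l]}+W^{[l+1]}\big((1-(h^{[l]})^2)\,\dot z^{[l]}\big),\qquad l\ge1. \tag{A.3}$$

**Lemma 2 (reduction to the first two layers).**

*(i) Suppose a matrix has rows indexed by $B\subset X$, and row $x$ has entries in $\mathbb F_1(h^{[2]}(x),\dots,h^{[H]}(x))$. If every row is redundant, the kernel has a basis over $\mathbb F_1$.*

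*(ii) If $\xi\in\mathbb F_1^M$ and $\dot z^{[H+1]}(x)=0$, then $\dot z^{[2]}(x)=0$. Moreover, $\dot W^{[l]}=0$ and $\gamma^{[l]}(x)=-\dot b^{[l]}$ for all $l\ge3$.*

*Proof.* (i) Deleting row $x$ does not change the row space. So the reduced echelon basis of that space does not involve the variables $h^{[2]}(x),\dots,h^{[H]}(x)$. This holds for every $x$, and Lemma 1 places its entries in $\mathbb F_1$.

(ii) Let $l\ge2$. Then $\dot z^{[l]}(x)$ has entries in $\mathbb F_{l-1}$. Over this field, the elements $1$, $h^{[l]}_k(x)$ and $1-h^{[l]}_k(x)^2$, for $k\le m_l$, are linearly independent. If $\dot z^{[l+1]}(x)=0$, their coefficients in (A.3) vanish, and in particular $\dot z^{[l]}(x)=0$. Apply this for $l=H,\dots,2$. ∎

**Lemma 3 (analytic sections).** *Let $Y\subset\mathbb R^M\times\mathbb R^p$ be the intersection of an open set with the zero set of an analytic map. If its projection to $\mathbb R^M$ is not null, then $Y$ contains the graph of an analytic map defined on an open ball.*

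*Proof.* The set $Y$ is a countable union of analytic submanifolds [18]. By Sard's theorem, the projection is a submersion at some point of one of them. It has a local section there. ∎

### A.2 Rank estimate for the first two layers

Write $z_j\in\mathcal L$ for the $j$-th first-layer pre-activation on $B$, and $w_j\in\mathbb R^q$ for column $j$ of $W^{[2]}$. The variations of $z^{[2]}$ on $B$ caused by parameter variations form the space

$$V=\mathbb R^q\otimes\mathbf 1+\sum_{j=1}^mT(w_j,z_j),\qquad T(w,z)=\mathbb R^q\otimes\sigma(z)+w\otimes\sigma'(z)\mathcal L .$$

Let $g_q(B)$ be its generic dimension, with $g_q(\emptyset)=0$. Clearly $g_q(B)\le q(m+1)+m\rho(B)$.

**Lemma 4 (one neuron).** *Let $N\subsetneq\mathbb R^B$ be a subspace containing $\mathbf 1$. There is a set $S\subset B$ with $|S|=\dim N+1$ such that, for generic $z\in\mathcal L$,*

$$\dim\big(N+\mathbb R\sigma(z)+\sigma'(z)\mathcal L\big)\ge|S|+\rho(B\setminus S).$$

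*Proof.* We have $\cosh^2(z)(1-\sigma(z))=(1+e^{-2z})/2$ and $\mathbf 1\in N\cap\mathcal L$. So multiplication by $\cosh^2z$ carries the space in question onto

$$\cosh^2(z)N+\mathbb Re^{-2z}+\mathcal L. \tag{A.4}$$

Take $z=\tau\ell$, where $\ell\in\mathcal L$ is positive and injective, and let $\tau\to\infty$.

The *leading point* of a nonzero vector is the point of its support where $\ell$ is largest. Choose a basis of $N$ with distinct leading points, and let $S_0$ be the set of these points. After multiplication by $\cosh^2z$ and rescaling, the basis tends to $\{e_x:x\in S_0\}$.

Let $B_0=\{x:e_x\in N\}$, and let $x_0$ minimize $\ell$ on the nonempty set $B\setminus B_0$. A vector of $N$ with leading point $x_0$ would have the rest of its support in $B_0$, which would force $e_{x_0}\in N$. Hence $x_0\notin S_0$. The vector $e^{-2z}$ with its $B_0$-coordinates erased lies in (A.4), and after rescaling it tends to $e_{x_0}$.

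Put $S=S_0\cup\{x_0\}$. By semicontinuity of rank, for large $\tau$ the dimension of (A.4) is at least $\dim(\mathbb R^S+\mathcal L)=|S|+\rho(B\setminus S)$. ∎

The next lemma is a quantitative form of the stationarity argument in [13, 14].

**Lemma 5 (stationarity).** *Let $T(\eta)$ be a subspace of a finite-dimensional space, spanned by $t$ vectors that depend analytically on $\eta\in\mathbb R^p$. Let $s_j$ be the generic dimension of $V_j=T(\eta_1)+\dots+T(\eta_j)$. There is a subspace $\mathcal N$ with*

$$s_m\ge m\,r+\frac{m}{m+t}\dim\mathcal N,$$

*where $r$ is the generic dimension of $T(\eta)$ modulo $\mathcal N$. It is invariant under every linear automorphism that acts on the family by an invertible linear change of $\eta$.*

*Proof.* The increments $r_j=s_{j+1}-s_j$ are nonincreasing integers in $[0,t]$. So $r_k=r_{k+1}$ for some $k\in[m,m+t]$. For this $k$, generically $T(\eta)\cap V_k=T(\eta)\cap V_{k+1}$.

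By symmetry, replacing one of $\eta_1,\dots,\eta_k$ by a new generic value leaves $T(\eta)\cap V_k$ unchanged. Replacing all of them in turn shows that this intersection equals, almost everywhere, a space $A(\eta)$ depending only on $\eta$. Let $\mathcal N$ be the smallest subspace containing $A(\eta)$ for almost every $\eta$. It has the stated invariance.

Since $A(\eta)\subset\mathcal N$, we have $r_k\ge r$. By Fubini's theorem, $\mathcal N\subset V_k$ generically. For $j<k$, the space $\mathcal N+V_j$ thus lies in a generic $k$-fold sum, so adding a new generic $T(\eta)$ raises its dimension by at least $r_k$. Therefore $s_k=\dim(\mathcal N+V_k)\ge\dim\mathcal N+kr$. Concavity gives $s_m\ge(m/k)s_k$. ∎

Call $B$ *thick* if deleting at most $m$ points never lowers $\rho(B)$. Equivalently, every nonzero vector of $\mathcal L$ has more than $m$ nonzero entries.

**Proposition 1.** *If $(m-3)(q-1)\ge d+4$ and $B$ is nonempty and thick, then*

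$$g_q(B)\ge\min\Big\{|B|,\ q(m+1)+\min_{S\subset B}\big(|S|+m\rho(B\setminus S)\big)\Big\}.$$

*Proof.* Apply Lemma 5 to $T(w,z)$ in $\mathbb R^q\otimes(\mathbb R^B/\mathbb R\mathbf 1)$, with $t\le q+d+1$. Invariance under $\mathrm{GL}_q$ gives $\mathcal N=\mathbb R^q\otimes(N/\mathbb R\mathbf 1)$ for some subspace $N\ni\mathbf 1$. The hypothesis says that $m+q+d+1\le q(m-2)$. With $\lambda=m/(m-2)$, we obtain

$$g_q(B)\ge q+mr+\lambda(\dim N-1).$$

If $N=\mathbb R^B$, this is at least $|B|$.

Otherwise $\sigma(z)\notin N$ generically, by Lemma 1(i). Split $\mathbb R^q$ into $\mathbb Rw$ and a complement. The complement contributes $q-1$ to $r$. By Lemma 4, the line contributes at least $1+\rho(B\setminus S)$, where $|S|=\dim N+1\ge2$. Hence

$$g_q(B)\ge q(m+1)+m\rho(B\setminus S)+\lambda(|S|-2).$$

If $\rho(B\setminus S)=\rho(B)$, this is at least the term for the empty set in the claimed minimum. If not, thickness gives $|S|>m$, and then $\lambda(|S|-2)\ge|S|$. ∎

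### A.3 Proofs of Theorems 1 and 2

**Proposition 2.** *Assume (A.1). If $B\ne\emptyset$ and every row of $J_B$ is generically redundant, then generically $\ker J_B=Z(B)$.*

*Proof.* The set $B$ is a union of circuits, and both sides turn unions into intersections. So we may assume that $B$ is a circuit.

Let $R=M-m(d+1)-q(m+1)$ count the parameters above the second layer. The chain rule gives $\operatorname{rank}J_{B'}\le g_q(B')+R$ for every $B'$. By Lemma 2 with $\gamma=0$, the kernel of $J_B$ consists exactly of the variations of the first two layers with $\dot z^{[2]}=0$ on $B$. Thus

$$|B|-1=\operatorname{rank}J_B=g_q(B)+R. \tag{A.5}$$

We first show that $B$ is thick. Let $0\neq v\in\mathcal L$ have support $S$. By Lemma 1(i), the vectors $w\otimes\sigma'(z)v$ span $\mathbb R^q\otimes\mathbb R^S$. The space $V$ contains $m$ generic vectors of this form, and they vanish on $B\setminus S$. So

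$$g_q(B)\ge g_q(B\setminus S)+\min\{m,q|S|\}.$$

The rows indexed by $B\setminus S$ are independent, so $g_q(B\setminus S)+R\ge|B|-|S|$. With (A.5), this gives $|S|\ge1+\min\{m,q|S|\}$. Hence $|S|>m$.

Now apply Proposition 1. By (A.5), its minimum cannot equal $|B|$. For $S\ne\emptyset$, independence of $B\setminus S$ and (A.2) give

$$|B|-|S|\le R+q(m+1)+m\rho(B\setminus S).$$

If the minimum were attained at such an $S$, we would get $g_q(B)+R\ge|B|$, again contradicting (A.5). So it is attained at $S=\emptyset$, and $\operatorname{rank}J_B=M-\dim Z(B)$. ∎

**Proof of Theorem 1.** The rank is at most $\min\{n,M\}$. By (A.2), it is also at most $|X\setminus E|+M-m\operatorname{codim}E$ for every $E$.

Let $B$ index the redundant rows of $J_X$. If $B=\emptyset$, the rank is $n$. Otherwise $B$ is a union of circuits, and Proposition 2 gives rank $|X\setminus B|+M-\dim Z(B)$. This is at least the upper bound for $E=\operatorname{aff}B$, where $E=\mathbb R^d$ is allowed. ∎

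**Proof of Theorem 2.** (i) Almost every $\theta$ has $\operatorname{rank}_X(\theta)=M$, so it is linearly stable. In a wider network, set all added weights and biases to zero. Since $\sigma(0)=0$, all added tangent functions vanish.

(ii) Call the model $G_\eta$. Enlarge $X$ to a finite set $X^+$ with $\Delta(X^+)\ge0$. Consider the pairs $(\theta,\eta)$ such that $G_\eta=f_\theta$ on $X^+$, but the column space of $J_{X^+}(\theta)$ is not contained in that of the Jacobian of $G_\eta$ on $X^+$. Splitting by the rank of the latter Jacobian writes these pairs as a finite union of sets of the kind in Lemma 3. None of them contains a graph $\eta(\theta)$, because differentiating $G_{\eta(\theta)}=f_\theta$ gives the containment.

So for almost every $\theta$, the containment holds at every $\eta$ representing $f_\theta$. By Theorem 1, the column space of $J_{X^+}(\theta)$ contains a nonzero vector that vanishes on $X$. No such $\eta$ is therefore linearly stable. ∎

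## Appendix B. Details of exact recovery

Assumption 1 holds throughout. Conditions (b) and (c) of Theorem 3 are equivalent by Definition 2 and Theorem 2. Sections B.1 and B.2 assume $\Delta(X)\ge1$ and prove uniqueness up to equivalence. Section B.3 proves the converse. Write $F(\theta)=(f_\theta(x))_{x\in X}$ and $J=J_X$.

### B.1 Theoretical preparation

Since $\Delta(X)\ge1$, the set $X$ is thick, $J$ has generic rank $M$, and every row of $J$ is redundant.

**Lemma 6 (first-layer span).** *Let $\mathcal H=\operatorname{span}\{\mathbf 1,\sigma(z_1),\dots,\sigma(z_m)\}\subset\mathbb R^X$, with the notation of Section A.2. For generic $\theta$:*

*(i) $\dim(\mathcal H+\sigma'(z_j)\mathcal L)=m+d+2$ for each $j$;*

*(ii) every $y\in\mathbb R^X$ with $\mathbb R^q\otimes y\subset V$ lies in $\mathcal H$.*

*Proof.* The surplus condition gives $|S|+m\rho(X\setminus S)\ge m(d+1)$ for all $S$, and $n>M$. Proposition 1, applied with $q-1$ in place of $q$, yields $g_{q-1}(X)=(q-1)(m+1)+m(d+1)$. Thus the first $q-1$ components of $z^{[2]}$ on $X$ have an injective differential in the parameters on which they depend.

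A linear relation among $\mathbf 1$, the $\sigma(z_l)$ and a basis of $\sigma'(z_j)\mathcal L$, tensored with $w_j$, would contradict this injectivity. This proves (i). For (ii), a variation that produces $e_q\otimes y$ leaves the first $q-1$ components fixed. It therefore does not move the first layer, and $y\in\mathcal H$. ∎

For a hidden neuron $v$, let $z_v(x)$ be its pre-activation and let $\delta_v(x)$ be the derivative of $f_\theta(x)$ with respect to its bias.

**Lemma 7 (sample-dependent biases).** *Let $\gamma_v(x)$ be real constants. Suppose the vector $\big(\sum_v\gamma_v(x)\delta_v(x)\big)_{x\in X}$ lies generically in the column space of $J$. Then $\gamma_v(x)$ is independent of $x$ for each $v$ in the last hidden layer.*

*Proof.* Append this vector to $J$ as a column. Every row remains redundant. Lemma 2(i) gives $\xi\in\mathbb F_1^M$ which, together with $\gamma$, has $\dot z^{[H+1]}=0$ on $X$. If $H\ge3$, Lemma 2(ii) gives $\gamma^{[H]}(x)=-\dot b^{[H]}$, as required.

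If $H=2$, it gives $\dot z^{[2]}=0$ on $X$. So generically

$$\gamma^{[2]}+\sum_jw_j\otimes\sigma'(z_j)\gamma^{[1]}_j\in V .$$

Doubling all $w_j$ preserves $V$, so $\gamma^{[2]}\in V$ generically. The vectors that lie generically in $V$ form a $\mathrm{GL}_q$-invariant subspace. Hence $\mathbb R^q\otimes\gamma^{[2]}_k\subset V$, and Lemma 6 gives $\gamma^{[2]}_k\in\mathcal H$ generically. Since $n\ge2m+1$, Lemma 1(i) shows that two independent generic choices of $\mathcal H$ meet only in $\mathbb R\mathbf 1$. ∎

Let $\mathbb K$ be the fraction field of the real analytic functions on an open ball $U\subset\mathbb R^M$. Let $\Omega$ be its space of Kähler differentials over $\mathbb R$, with universal derivation $\mathrm d$. This derivation obeys the sum and product rules, but not the chain rule for the exponential. For analytic $z$, put

$$\omega(z)=\frac{\mathrm d(e^{2z})}{2e^{2z}}-\mathrm dz,\qquad\text{so that}\qquad \mathrm d\sigma(z)=\sigma'(z)\big(\mathrm dz+\omega(z)\big). \tag{B.1}$$

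The map $\omega$ is $\mathbb Q$-linear and vanishes on constants.

We use the following case of [17, Proposition 4]. Suppose $\kappa_s\in\mathbb R$ are linearly independent over $\mathbb Q$, and $\sum_s\kappa_s\,\mathrm du_s/u_s=\mathrm dy$ with $u_s\in\mathbb K^\times$ and $y\in\mathbb K$. Then each $u_s$ is algebraic over $\mathbb R$, and hence constant. The next lemma and its proof are due to Ax [16].

**Lemma 8 (Ax).** *If analytic functions $y_1,\dots,y_r$ are linearly independent over $\mathbb Q$ modulo constants, then $\omega(y_1),\dots,\omega(y_r)$ are linearly independent over $\mathbb K$.*

*Proof.* Take a shortest relation $\sum c_i\omega(y_i)=0$, with one coefficient equal to $1$. Each coordinate derivative $\partial$ acts on $\Omega$ by $\partial(u\,\mathrm dy)=\partial u\,\mathrm dy+u\,\mathrm d(\partial y)$, and this action kills each $\omega(y_i)$. By minimality $\partial c_i=0$, so $c_i\in\mathbb R$.

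Write $c_i=\sum_s\kappa_sn_{si}$ with integers $n_{si}$ and $\mathbb Q$-independent $\kappa_s$. The quoted result shows that each $\exp(2\sum_in_{si}y_i)$ is constant. So all $n_{si}$ vanish, a contradiction. ∎

### B.2 Positive surplus implies uniqueness

We argue by induction on $H$. If uniqueness up to equivalence fails on a non-null set, Lemma 3 gives an analytic map $\theta\mapsto\tilde\theta$ on a ball $U$ such that $F(\tilde\theta)=F(\theta)$ and $\tilde\theta$ is nowhere equivalent to $\theta$. A tilde denotes evaluation at $\tilde\theta$.

Shrink $U$ so that $J$ has rank $M$ on it. By the chain rule, the map is a local diffeomorphism, and $J$ and $\tilde J$ have the same column space. All generic statements above therefore hold for the quantities with tildes as well.

**Step 1: rational relations between pre-activations.** Backpropagation with (B.1) gives

$$\mathrm df_\theta(x)=\sum_iJ_{xi}\,\mathrm d\theta_i+\sum_v\delta_v(x)\,\omega(z_v(x)).$$

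The same formula holds with tildes, and the left sides agree. Let $\mathcal C=\mathbb K^X/\operatorname{im}J$. Let $u_{xv}$ and $\tilde u_{xv}$ be the classes of $\delta_v(x)e_x$ and $\tilde\delta_v(x)e_x$ in $\mathcal C$. The Jacobian terms vanish in $\mathcal C\otimes_{\mathbb K}\Omega$.

Expand all pre-activations of both networks in a $\mathbb Q$-basis of their span modulo constants. By Lemma 8 we may compare coefficients, which gives

$$\sum_{x,v}u_{xv}\otimes z_v(x)=\sum_{x,v}\tilde u_{xv}\otimes\tilde z_v(x)\qquad\text{in }\mathcal C\otimes_{\mathbb Q}(\mathbb K/\mathbb R). \tag{B.2}$$

Fix a neuron $k$ of the last hidden layer and distinct points $x_1,x_2\in X$. By Lemma 7, every rational relation among the $\tilde u_{xv}$ has equal coefficients on $\tilde u_{x_1k}$ and $\tilde u_{x_2k}$. So some $\mathbb Q$-linear functional $\psi:\mathcal C\to\mathbb Q$ sends these two to $1$ and $-1$, and all other $\tilde u_{xv}$ to $0$. Applying it to (B.2) yields

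$$\tilde z_k(x_1)-\tilde z_k(x_2)=\sum_{x,v}\psi(u_{xv})\,z_v(x)+\text{constant}.$$

For each $v$ we have $\sum_xu_{xv}=0$, because this sum is the class of a bias column of $J$. We conclude:

> $(\ast)$ Each difference $\tilde z_k(x_1)-\tilde z_k(x_2)$ lies in $\mathbb F_{H-1}$. It depends neither on $b^{[H]}$ nor on the output weights.

**Step 2: the last hidden layers agree.** In this step $z_k,h_k\in\mathbb K^X$ refer to layer $H$, and $a_k$ are the output weights. Since $n>M\ge3m_H+1$, Lemma 1 shows that the vectors $\mathbf 1,h_k,h_k^2,h_k^3$, for $k\le m_H$, are linearly independent. Equivalently, so are $\mathbf 1,\sigma(z_k),\sigma'(z_k),\sigma''(z_k)$.

Take $\partial=\partial/\partial a_l$. By $(\ast)$, $\partial\tilde z_k=\beta_k\mathbf 1$ for some $\beta_k\in\mathbb K$. The identity $\partial^2F=0$ gives

$$\sum_k\tilde a_k\beta_k^2\,\sigma''(\tilde z_k)\in\operatorname{span}\{\mathbf 1,\sigma(\tilde z_k),\sigma'(\tilde z_k):k\le m_H\}.$$

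So all $\beta_k$ vanish, and $h_l=\partial F$ lies in the span of $\mathbf 1$ and the $\tilde h_k$. Comparing dimensions, we can write

$$\tilde h_k=c_k\mathbf 1+\sum_lC_{kl}h_l$$

with $(C_{kl})$ invertible over $\mathbb K$.

Differentiate this with respect to $b^{[H]}_l$. By $(\ast)$, the vector $C_{kl}\sigma'(z_l)$ is a multiple of $\sigma'(\tilde z_k)$ modulo the span of $\mathbf 1,h_1,\dots,h_{m_H}$. The $\sigma'(z_l)$ are independent modulo this span, so each row of $(C_{kl})$ has exactly one nonzero entry. After renumbering, for each fixed $k$ we have $\tilde h_k=Ch_k+c\mathbf 1$ with $C\ne0$.

Now take $\partial=\partial/\partial W^{[H]}_{k1}$, and put $s(x)=\partial z_k(x)=h^{[H-1]}_1(x)$. The field $\mathbb F_{H-1}$ is closed under $\partial$. So $(\ast)$ gives $\partial\tilde z_k(x)=\beta+r(x)$, with $\beta\in\mathbb K$ and $r(x)\in\mathbb F_{H-1}$. Hence $t=h_k(x)$ solves

$$\big(1-(Ct+c)^2\big)\big(\beta+r(x)\big)=C(1-t^2)s(x)+t\,\partial C+\partial c. \tag{B.3}$$

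The $h_k(x)$ are algebraically independent over $\mathbb F_{H-1}$. At most five of them can therefore be algebraic over $\mathbb F_{H-1}(\beta,C,c,\partial C,\partial c)$. Since $n\ge7$, there are two points $x$ at which (B.3) is a polynomial identity in $t$.

The functions $s(x)$ at these two points differ. Subtracting the two identities shows that $1-(Ct+c)^2$ is proportional to $1-t^2$. Since $C\ne0$, this forces $c=0$ and $C=\pm1$. After replacing $\tilde\theta$ by an equivalent parameter, we have $\tilde z^{[H]}=z^{[H]}$ on $X$. The output layers then agree by linear independence.

**Step 3: the case $H\ge3$.** The function $z^{[H]}_1$ is a network with $H-1$ hidden layers. It satisfies Assumption 1, and $X$ has positive surplus for it. By induction, for almost every $\theta\in U$, layers $1,\dots,H-1$ of the two networks agree up to equivalence. The vectors $\mathbf 1$ and $h^{[H-1]}_j$ are independent on $X$, so layer $H$ agrees too. This contradicts the choice of $\tilde\theta$.

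**Step 4: the case $H=2$.** We return to the notation of Lemma 6. Differentiating $\tilde z^{[2]}=z^{[2]}$ gives $\tilde V=V$. Let $\tilde z$ be any first-layer pre-activation of $\tilde\theta$. Then $\mathbb R^q\otimes\sigma(\tilde z)\subset V$, so Lemma 6(ii) gives

$$\sigma(\tilde z)=c\mathbf 1+\sum_lC_l\,\sigma(z_l). \tag{B.4}$$

After shrinking $U$, the coefficients are analytic, and each $C_l$ is identically zero or nowhere zero. They are not all zero, since $\tilde z$ is generically nonconstant on $X$.

If $C_l\ne0$, varying $z_l$ in (B.4) gives $\sigma'(z_l)\mathcal L\subset\mathcal H+\sigma'(\tilde z)\mathcal L$. By Lemma 6(i), the spaces $\mathcal H+\sigma'(z_l)\mathcal L$ and $\mathcal H+\sigma'(\tilde z)\mathcal L$ are then equal.

Suppose two coefficients, say $C_1$ and $C_2$, are nonzero. Let $N$ be spanned by $\mathbf 1$, $\sigma'(z_1)\mathcal L$ and the $\sigma(z_l)$ with $l\ne2$. Then $\sigma'(z_2)\in N+\mathbb R\sigma(z_2)$ on an open set, and $N$ does not depend on $z_2$. So the nonzero class of $\sigma(z_2+b)$ modulo $N$ has constant direction for small $b$. These vectors thus lie in a space of dimension $m+d+2<n$, contradicting Lemma 1(i).

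Hence $\sigma(\tilde z)=C\sigma(z)+c\mathbf 1$ for a single $z=z_l$, with $C\neq0$. Varying $z$ in this identity and comparing dimensions gives

$$\operatorname{span}\{\mathbf 1,\sigma(z)\}+\sigma'(z)\mathcal L=\operatorname{span}\{\mathbf 1,\sigma(z)\}+\sigma'(\tilde z)\mathcal L .$$

In particular, $z\,\sigma'(\tilde z)$ lies in the left side. Multiplying by $\cosh^2z$, we obtain

$$\big(1-(c+C)^2\big)ze^{2z}+\big(1-(c-C)^2\big)ze^{-2z}\in\mathcal L+\operatorname{span}\{e^{2z},e^{-2z}\}. \tag{B.5}$$

The four vectors $e^{\pm2z}$ and $ze^{\pm2z}$ are generically independent modulo $\mathcal L$. To see this, take $z=\tau\ell$ with $\ell$ injective and let $\tau\to\infty$. The span of $e^{2z}$ and $ze^{2z}$ tends to the coordinate plane of the two points where $\ell$ is largest. The other pair gives the two points where $\ell$ is smallest. Since $X$ is thick and $m\ge4$, no nonzero vector of $\mathcal L$ is supported on these four points.

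So both coefficients in (B.5) vanish, which gives $c=0$, $C=\pm1$ and $\tilde z=\pm z_l$. Distinct neurons of $\tilde\theta$ give distinct $l$, by Lemma 6(i). As $X$ affinely spans $\mathbb R^d$, the first layers agree up to equivalence. The second layers then agree by linear independence. This contradiction proves (b)$\Rightarrow$(a) and the last assertion of Theorem 3. ∎

### B.3 Nonpositive surplus implies non-uniqueness

Apply Section B.2 to $M+1$ points in general position. It shows that, for almost every $\theta$, inequivalent parameters define a different function. It is therefore enough to find a nonempty open set on which almost every $\theta$ has an inequivalent $\tilde\theta$ with $F(\tilde\theta)=F(\theta)$.

If $\Delta(X)<0$, Theorem 1 and the constant rank theorem give a positive-dimensional fiber of $F$ through almost every $\theta$. Equivalence classes are finite, so almost no target is determined. If $\Delta(X)=0$, at least one of the next two cases occurs.

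#### B.3.1 A subspace with $|X\setminus E|=m\operatorname{codim}E$

Put $B=X\setminus E$. Let $Z(E)$ be the space of first-layer variations vanishing on $E$. It has dimension $|B|$, and it does not affect the outputs on $E$.

Delete one second-layer neuron, and fix generic parameters $\theta^-$ for the remaining network. This network satisfies (A.1), so its Jacobian on $X$ has full column rank. Hence

$$\Phi(\xi)=\big(f_{\theta^-+\xi}(x)\big)_{x\in B},\qquad\xi\in Z(E),$$

is a local diffeomorphism at $0$.

The points $h^{[1]}(x)$, $x\in B$, are distinct. Choose $x_1\in B$ giving a vertex of their convex hull. For small $s\neq0$, consider the two variations $0$ and $\Phi^{-1}(\Phi(0)+se_{x_1})$. They give different values of $h^{[1]}(x_1)$, since the outputs at $x_1$ differ.

The linear forms strictly maximized at the chosen vertex form an open set. So for small $s$ we can label the two variations $\xi_+,\xi_-$ and find an affine function $\ell$ on $\mathbb R^m$ with these properties:

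- At $\xi_-$, the value $\ell(h^{[1]}(x))$ is negative for all $x\in B$.
- At $\xi_+$, it is positive for $x=x_1$ and negative on the rest of $B$.

Pick a neuron $v$ in layer 3, which is the output if $H=2$. Generically $\delta_v(x_1)\ne0$. For small $s$ there is thus an $\alpha$ such that, at $\xi_+$, adding $2\alpha$ to $z_v(x_1)$ changes the output at $x_1$ to $\Phi(\xi_-)_{x_1}$.

Restore the deleted neuron, and adjust the bias of $v$, so that $\alpha\big(1+\sigma(\tau\ell(h^{[1]}))\big)$ is added to $z_v$. Let $\Phi_\tau$ be the resulting output map on $B$. As $\tau\to\infty$, we have $\Phi_\tau(\xi_+)\to\Phi(\xi_-)$, and $\Phi_\tau\to\Phi$ in $C^1$ near $\xi_-$. So for large $\tau$ there is a regular point $\xi'\ne\xi_+$ with $\Phi_\tau(\xi')=\Phi_\tau(\xi_+)$.

By the implicit function theorem, every $\theta$ near the full parameter at $\xi_+$ has a partner $\tilde\theta$ with $F(\tilde\theta)=F(\theta)$ and $0\ne\tilde\theta-\theta\in Z(E)$. For generic $\theta$, only the identity symmetry fixes all of $W^{[2]},\dots,W^{[H+1]}$. The partner is therefore inequivalent. ∎

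#### B.3.2 The sample size $n=M$

Here $J$ is generically invertible. Put $p=m_{H-1}$. Let $h_1,\dots,h_p\in\mathbb R^X$ be the activations of layer $H-1$, and write $h_\perp=(h_2,\dots,h_p)$. Delete two neurons of the last hidden layer. The remaining network satisfies (A.1) and has $M-2p-4$ parameters. Denote its output map by $F^-$ and its Jacobian by $J^-$. Let $\Pi$ be the matrix with the $2p+4$ columns

$$h_1,\ h_1^2,\ \dots,\ h_1^6,\qquad h_j,\ h_1h_j\quad(2\le j\le p).$$

**Step 1: $[J^-,\Pi]$ is generically invertible.** Suppose its rows contain a circuit $B$. Then every row of $J^-_B$ is redundant, so $\ker J^-_B=Z(B)$ by Proposition 2. By Lemma 2(i), the kernel of $[J^-,\Pi]_B$ has a basis of vectors $(\xi,\pi)$ over $\mathbb F_1$. Comparing coefficients of the last-layer activations, as in Lemma 2(ii), gives $\dot b^{[H+1]}\mathbf 1+\Pi\pi=0$ on $B$.

We claim that $\pi=0$. For $H\ge3$ this follows from Lemma 1(ii). For $H=2$ we have $p=m$ and $|B|>\operatorname{rank}J^-_B\ge2m+5$, and it suffices to find one first layer for which $\mathbf 1$ and the columns of $\Pi$ are independent on $B$.

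Consider the $2m+5$ functions

$$\sigma(t)^i\ \ (0\le i\le6),\qquad \sigma(2t+j),\ \ \sigma(t)\sigma(2t+j)\ \ (2\le j\le m).$$

The poles of $\sigma(2t+j)$ lie on $\operatorname{Re}t=-j/2$, and $\sigma(t)$ takes two different finite values at them. So the functions are linearly independent, and their Wronskian is nonzero at some $t_0$. They are then independent on the points $t_0+\varepsilon\ell(x)$, $x\in B$, for an injective affine $\ell$ and small $\varepsilon\neq0$. This proves the claim.

Thus $|B|-1=M-\dim Z(B)\ge\operatorname{rank}J_B$, which contradicts the invertibility of $J$.

**Step 2: two different pairs of neurons with the same Taylor coefficients.** For $\eta=(a_1,s_1,b_1,a_2,s_2,b_2)$, let $P_r(\eta)$ be the coefficient of $t^r$ in $\sum_{i=1}^2a_i\sigma(s_it+b_i)$. Put $P=(P_1,\dots,P_6)$ and $\eta_0=(1,1,b,1,1,-b)$.

The tangent functions at $\eta_0$ are spanned by the even and odd parts of $\sigma(t+b)$, $t\sigma'(t+b)$ and $\sigma'(t+b)$. The $r$-th derivatives of these three functions at $0$ are $\sigma^{(r)}(b)$, $r\sigma^{(r)}(b)$ and $\sigma^{(r+1)}(b)$. As $b\to\infty$,

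$$\sigma^{(r+1)}(b)/\sigma^{(r)}(b)=-2+2^{r+1}e^{-2b}+O(e^{-4b}).$$

This is not affine in $r$ on $\{1,3,5\}$ or on $\{2,4,6\}$. So $DP(\eta_0)$ is invertible for large $b$, and hence for generic $b$.

Fix a small generic $b>0$. For $r=1,3,5$, the numbers $\kappa_r=2\sigma^{(r)}(b)/\sigma^{(r)}(0)$ are close to $2$. Put $s_2=2$ and

$$s_1^2=\frac{4\kappa_3-\kappa_5}{4\kappa_1-\kappa_3},$$

which is close to $1$. Then $\kappa_5-(s_1^2+s_2^2)\kappa_3+s_1^2s_2^2\kappa_1=0$. So the equations $a_1s_1^r+a_2s_2^r=\kappa_r$, for $r=1,3,5$, have a solution. The resulting point $\eta_1=(a_1,s_1,0,a_2,s_2,0)$ satisfies $P(\eta_1)=P(\eta_0)$, because both functions are odd.

**Step 3: exact agreement on $X$.** Fix generic $\theta^-$. For $v_1,v_2\in\mathbb R^{p-1}$, the two restored neurons contribute

$$N(\eta,v)=\sum_{i=1}^2a_i\,\sigma(\varepsilon s_ih_1+v_i\cdot h_\perp+b_i)\in\mathbb R^X .$$

Near $(\eta_0,0)$, introduce coordinates $y\in\mathbb R^6$ and $y',y''\in\mathbb R^{p-1}$ by

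$$P_r(\eta)=P_r(\eta_0)+\varepsilon^{6-r}y_r,\qquad \sum_ia_i\sigma'(b_i)v_i=\varepsilon^6y',\qquad\sum_ia_is_i\sigma''(b_i)v_i=\varepsilon^5y''.$$

These equations can be solved analytically for small $(\varepsilon,y,y',y'')$, by Step 2 and because $\sigma'(b)\sigma''(b)\ne0$. They give $v=O(\varepsilon^5)$.

By Step 1, the columns of $\Pi$ form a basis of $\mathbb R^X/\operatorname{im}J^-$, and $\mathbf 1$ vanishes in this quotient. In that basis, Taylor expansion gives

$$N(\eta,v)-N(\eta_1,0)=\varepsilon^6\big[(y,y',y'')+O(\varepsilon)\big],$$

where the bracket is analytic. For small $\varepsilon>0$ it has a nondegenerate zero with $(y,y',y'')=O(\varepsilon)$. Fix such an $\varepsilon$. Then $J^-\xi+N(\eta,v)=N(\eta_1,0)$ has a nondegenerate solution $(\xi,\eta,v)$.

Now scale the output weights of the two neurons by $\mu$, and consider

$$F^-(\theta^-+\mu\xi)+\mu N(\eta,v)=F^-(\theta^-)+\mu N(\eta_1,0).$$

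After subtracting $F^-(\theta^-)$ and dividing by $\mu$, this extends analytically to $\mu=0$, where it is the preceding equation. So it has a nondegenerate solution for small $\mu\ne0$.

The two sides give parameters $\theta_0$ and $\theta_1$ of the full network with $F(\theta_0)=F(\theta_1)$ and $J(\theta_0)$ invertible. They are inequivalent, because $\theta_1$ has two zero biases in the last hidden layer and $\theta_0$ has none. By the inverse function theorem, every $\theta$ near $\theta_1$ has an inequivalent partner near $\theta_0$ with the same values on $X$. This completes the proof of Theorem 3. ∎
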